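# Why Does a Local Learning Method Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Zakai and Ritov that a learning method is consistent exactly when it is approximately local and weakly consistent in mean. Their definition of locality, as printed, allows a smoothing radius that does not shrink. For that definition we prove sufficiency in one paragraph and show that necessity is false. We then prove the whole equivalence with shrinking radii, a correction that weakens the locality hypothesis and so strengthens sufficiency. The proof rests on two observations: the method must learn on every level set of the regression function, and erasing a small fraction of the labels makes any regression function countably valued.

## 1 Introduction

Some learning methods, such as k-NN, are built to consult only the observations near the point being estimated. Others, such as support vector machines, fit the whole training set at once. Zakai and Ritov [ZR08] argued that this difference is smaller than it looks. Their main theorem (Theorem 5 there) says that a method is consistent iff it has two properties. The **local** property, UAWL, says that changing distant labels has little effect, up to a slight smoothing. The **global** property, WCM, says that nearly constant regression functions are learned nearly correctly.

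Our goal is a simple proof of this equivalence. There is one obstacle, which we state at the outset: *the theorem is not true exactly as printed*. The text of [ZR08] describes smoothing on a radius much smaller than a localizing radius, which itself tends to 0. The formal definition, however, also quantifies over constant radii. Consistent methods do not satisfy that requirement, and the sufficiency proof in [ZR08] depends on it.

We therefore treat both versions. For the printed definition, a two-point example proves sufficiency and refutes necessity. For the definition with shrinking radii we prove both directions, for all bounded measurable methods and all bounded distributions. No result of [ZR08] is used. Apart from basic measure theory, the proof of the equivalence needs only Baire's theorem.

Section 2 fixes notation, and Section 3 gives the first definitions and discusses earlier work. Section 4 states the theorem and proves necessity. Section 5 concerns the printed definition, and Section 6 compares the proofs. The remaining arguments appear in the two appendices.

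## 2 Formal Setting

Let $X\subset\mathbb R^d$ be the closed ball of radius $M_1>0$ about the origin, and let $Y=[-M_1,M_1]$. A distribution $P$ on $X\times Y$ has marginal $\mu$ on $X$ and regression function $f^*(x)=E(y|x)$. All sets and functions are Borel, and $\|h\|=\int|h|\,d\mu$.

A *learning method* maps a training set $S_n=\{(x_i,y_i)\}_{i=1..n}$ and a point $x$ to an estimate $f(S_n,x)$. As in [ZR08], we assume $|f|\le M$ for some $M\ge M_1$. We write $f(S_n)$ for the function $f(S_n,\cdot)$. The method is **consistent** iff, for i.i.d. samples from every $P$,

$$L_n(f)=E\|f(S_n)-f^*\|\to0 .$$

Let $B_{x,q}$ be the closed ball of radius $q>0$ about $x$. For $x$ in the support of $\mu$, put

$$A_qh(x)=\frac1{\mu(B_{x,q})}\int_{B_{x,q}}h\,d\mu .$$

We use two standard facts (compare [DW80]). For integrable $h$, and a constant $\kappa$ depending only on $d$,

$$\|A_qh\|\le\kappa\|h\|,\qquad \lim_{q\to0}\|h-A_qh\|=0. \tag{1}$$

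To see the first, split $B_{x',q}$ into $\kappa$ pieces of diameter at most $q$. Each piece lies in $B_{x,q}$ for each of its points $x$, so $\int_{B_{x',q}}\mu(B_{x,q})^{-1}d\mu(x)\le\kappa$. Now apply Fubini's theorem. The second fact is clear for continuous $h$, and extends by density and the first.

## 3 Definitions and Overview

Let $\widetilde P$ have the same marginal as $P$. Given $S_n$, draw new labels $\widetilde y_i$ independently from $\widetilde P$ conditioned on $x_i$. Let $S_n(x,r,\widetilde y)$ be $S_n$ with $y_i$ replaced by $\widetilde y_i$ whenever $x_i\notin B_{x,r}$. Writing $\bar f^q(S_n,\cdot)=A_qf(S_n)$, we measure the effect of relabeling and smoothing by

$$D_n(r,q)=E\int\left|f(S_n,x)-\bar f^q(S_n(x,r,\widetilde y),x)\right|d\mu(x).$$

Locality will mean that $D_n$ is small for suitable radii.

The closest work to [ZR08] is its companion [ZR09], which treats the analogous equivalence when distant points are deleted instead of relabeled. Deletion changes the marginal, so that is a different statement. Explicitly localized algorithms are studied in [BV92, Hab13]. We know of no earlier correction or other proof of the theorem of [ZR08].

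Several of our ingredients are borrowed. Relabeling by a constant in order to apply WCM comes from [ZR08], and our proof of necessity completes the sketch given there. Applying Baire's theorem to the space of measurable sets is the device of Saks [Sak33]. Imitating label noise by random choices on small cells is familiar from lower bounds in classification [DGL96, Chapter 7], and is a form of the elimination of randomization in [DWW51].

For the global property, let

$$E_n(f)=E\int f(S_n)\,d\mu,\qquad \mathrm{MAD}_n(f)=E\|f(S_n)-E_n(f)\|,$$

$$E(f^*)=\int f^*d\mu,\qquad \mathrm{MAD}(f^*)=\|f^*-E(f^*)\|.$$

**Definition 1** ([ZR08]) *A method $f$ is **Weakly Consistent in Mean (WCM)** iff there is a function $H$ with $\lim_{t\to0}H(t)=H(0)=0$ such that, for every $P$, both $\limsup_n|E_n(f)-E(f^*)|$ and $\limsup_n\mathrm{MAD}_n(f)$ are at most $H(\mathrm{MAD}(f^*))$.*

A consistent method is WCM with $H(t)=t$, because

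$$|E_n(f)-E(f^*)|\le L_n(f),\qquad \mathrm{MAD}_n(f)\le \mathrm{MAD}(f^*)+2L_n(f).$$

The idea of the converse is as follows. Locality and WCM force the method to learn wherever $f^*$ takes countably many values. We can make this true everywhere by erasing a few labels. Now restore the true labels on a sparse, finely scattered open set. Off this set the method is still accurate. Since smoothing hardly changes its estimates, it is accurate on the set as well. But there, by locality, it behaves as it does on the original distribution.

## 4 Weak Locality and Consistency

Let $T=\{T_1>T_2>\cdots\}$ be a set of positive radii tending to 0. Let $\mathcal R(T)$ consist of the nonincreasing sequences in $T$ that tend to 0. Repetitions are allowed, so these may decrease arbitrarily slowly. Let $\mathcal Q(T)$ consist of the maps $Q:T\to T$ with $Q(r)=o(r)$. This set is nonempty and closed under taking the maximum of two maps.

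**Definition 2** *A method $f$ is **Uniformly Approximately Weakly Local (UAWL)** iff, for all $P,\widetilde P$ with the same marginal and all $T$,*

$$\begin{aligned}
&\exists Q\in\mathcal Q(T)\quad\forall Q'\in\mathcal Q(T),\ Q'\ge Q\\
&\exists \{R_n\}\in\mathcal R(T)\quad\forall \{R'_n\}\in\mathcal R(T),\ R'_n\ge R_n:\qquad D_n(R'_n,Q'(R'_n))\to0 .
\end{aligned}$$

Definition 4 of [ZR08] differs only in letting $Q'\ge Q$ be any map $T\to T$, and $R'_n\ge R_n$ any sequence in $T$. We call that property **UAWL⁺**. It implies UAWL.

**Theorem 3** *Consistency is equivalent to the conjunction of UAWL and WCM. In particular, UAWL⁺ and WCM imply consistency.*

We first remove the sequences from the definition. Fix $Q'$ and put $e_n(r)=D_n(r,Q'(r))$ and $e(r)=\limsup_ne_n(r)$. The second line of Definition 2 is equivalent to

$$\lim_{r\to0,\ r\in T}\ \limsup_n D_n(r,Q'(r))=0. \tag{2}$$

Indeed, suppose (2) holds. Choose $N_1<N_2<\cdots$ with $e_n(T_j)\le e(T_j)+1/k$ for $j\le k$ and $n\ge N_k$. Set $R_n=T_k$ for $N_k\le n<N_{k+1}$, and $R_n=T_1$ for $n<N_1$. On the $k$th block, every admissible $R'_n$ satisfies $e_n(R'_n)\le e(R'_n)+1/k$, and this tends to 0.

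If (2) fails, there are $\gamma>0$ and $r_k\searrow0$ in $T$ with $e(r_k)>\gamma$. Given $\{R_n\}$, choose $0=n_0<n_1<\cdots$ with $R_{n_k}\le r_k$ and $e_{n_k}(r_k)>\gamma$ for $k\ge1$. Then the sequence $R'_n=\max(R_n,r_k)$, $n_{k-1}<n\le n_k$, violates the second line.

**Proof of $\Rightarrow$.** We have already checked WCM. Fix $q\le r$ and $x$ in the support of $\mu$. The sample $S_n(x,r,\widetilde y)$ is i.i.d. from a distribution with marginal $\mu$ whose regression function equals $f^*$ on $B_{x,q}$. Consistency on that distribution gives

$$E\left|\bar f^q(S_n(x,r,\widetilde y),x)-A_qf^*(x)\right|\to0 .$$

By bounded convergence and consistency on $P$, it follows that $D_n(r,q)\to\|f^*-A_qf^*\|$. Hence (1) gives (2) for every $Q'\in\mathcal Q(T)$. ∎

The $\Leftarrow$ direction is proved in Appendix A.

## 5 Constant Radii

The printed statement is settled by the following result, proved in Appendix B.

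**Proposition 4** *No method is both UAWL⁺ and WCM.*

Thus the printed sufficiency claim holds vacuously. The printed necessity claim fails for every consistent method, and consistent methods exist [Sto77].

Neither of the two enlarged quantifiers can be kept. Let $f$ be consistent, let $\mu$ be uniform on a segment of the first coordinate axis, and let $y$ be the first coordinate of $x$. With $\widetilde P=P$, relabeling changes nothing. Either $Q'\equiv T_1$ or $R'_n\equiv T_1$ makes the smoothing radius a constant $q>0$. Then $D_n\to\|f^*-A_qf^*\|$, which is positive because averaging is biased near the ends of the segment.

## 6 Discussion

The sufficiency proof in [ZR08] works through a dense sequence of constant labels, a slowly growing subfamily of them, and pointwise differentiation of measures. It ends by sending $r$ to 0 with $q$ fixed. Appendix B reaches the same conclusion with none of these steps.

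Once $q=o(r)$, that last limit is no longer available, so Theorem 3 needs a different argument. In Appendix A, WCM is applied just once, and sets are approximated by regularity of measure instead of differentiation. The argument uses UAWL only for $T=\{1/k\}$ and $\widetilde y\equiv0$. Neither direction of the proof changes $\mu$, so the equivalence also holds for each marginal separately.

## A Proof of $\Leftarrow$ in Theorem 3

Assume that $f$ is UAWL and WCM. Define the smoothing error

$$\sigma_n(P,q)=E\|f(S_n)-A_qf(S_n)\|\le 2M .$$

**Lemma 5**

*(i) Let $U$ be open. Suppose that i.i.d. samples $S_n\sim P$ and $S'_n\sim P'$ have the same points $x_i$, and the same labels at all $x_i\in U$. Then $E\int_U|f(S_n)-f(S'_n)|\,d\mu\to0$.*

*(ii) For every $P$, $\inf_{k\ge1}\limsup_n\sigma_n(P,1/k)=0$.*

*(iii) If $f^*$ takes countably many values on a set $V$, then $E\int_V|f(S_n)-f^*|\,d\mu\to0$.*

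**Proof.** We apply (2) with $T=\{1/k\}$ and $\widetilde y\equiv0$.

(i) Take $Q$ large enough for both $P$ and $P'$, and let $D'_n$ be the quantity $D_n$ for $P'$. When $B_{x,r}\subset U$, the two relabeled samples coincide. So the expression in (i) is at most

$$D_n(r,Q(r))+D'_n(r,Q(r))+2M\mu\{x\in U:B_{x,r}\not\subset U\}.$$

Let $n\to\infty$ and then $r\to0$.

(ii) Fix $q<r$ and $x$ in the support of $\mu$. Part (i), applied to the open ball of radius $r$ about $x$, gives

$$E|\bar f^q(S_n(x,r,0),x)-\bar f^q(S_n,x)|\to0 .$$

By bounded convergence, $\limsup_n\sigma_n(P,q)\le\limsup_nD_n(r,q)$. Now use (2).

(iii) By countable additivity and boundedness, we may assume that $f^*$ equals a constant $c$ on $V$. Take an open $U\supset V$, and form $S'_n$ by changing the labels outside $U$ to $c$. The new regression function $g$ satisfies

$$t:=\|g-c\|\le2M\mu(U\setminus V),\qquad \mathrm{MAD}(g)\le2t .$$

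By (i) and WCM,

$$\limsup_nE\int_V|f(S_n)-c|\,d\mu\le\limsup_nE\|f(S'_n)-c\|\le2H(\mathrm{MAD}(g))+t .$$

Outer regularity of $\mu$ makes the right side arbitrarily small. ∎

Now fix $P$ and $\epsilon\in(0,1)$. Let $Z=\{x\in X:\mu\{x\}=0\}$, whose complement in $X$ is countable.

For $a:X\to[0,1]$, obtain $P_a$ from $P$ by **erasing** the label at $x$, that is, setting it to 0, with probability $a(x)$ and independently of its value. The regression function of $P_a$ is $(1-a)f^*$. Write $\sigma_n(a,q)=\sigma_n(P_a,q)$.

A **grid** is a partition of $\mathbb R^d$ into congruent half-open cubes, translated so that their boundaries are $\mu$-null. Such a translation exists because only countably many hyperplanes in each coordinate direction have positive mass. We consider only the finitely many cells meeting $X$, and write $K(x)$ for the cell containing $x$. For $x\in Z$, we have $\mu(K(x))\to0$ as the mesh tends to 0.

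The next lemma finds one smoothing radius for a whole family of erasures.

**Lemma 6** *There are a compact $C\subset Z$ with $\mu(C)<\epsilon$, and numbers $q>0$, $\eta\in(0,\epsilon]$ and $N$, such that $\sigma_n(a,q)\le2\epsilon^2$ whenever $n\ge N$ and*

$$1_C\le a\le1_C+\eta1_{Z\setminus C}. \tag{3}$$

**Proof.** The Borel subsets of $Z$, modulo null sets, form a complete metric space under $\mu(G\triangle G')$. Samples erased on $G$ and on $G'$ differ with probability at most $n\mu(G\triangle G')$, so $\sigma_n(1_G,q)$ is continuous in $G$. The countably many families

$$\{G:\ \sigma_n(1_G,q)\le\epsilon^2\text{ for all }n\ge N\},\qquad q\in\{1/k\},\ N\in\mathbb N,$$

are therefore closed. By Lemma 5(ii) they cover the space.

Baire's theorem says that when countably many closed sets cover a complete metric space, the union of their interiors is dense. So one family contains a ball lying inside $\{G:\mu(G)<\epsilon\}$. This fixes $q$ and $N$. By inner regularity, we may take the ball to be centered at a compact set $C\subset Z$. Let $\delta$ be its radius, and put $\eta=\min(\epsilon,\delta\epsilon^2/(2M))$.

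Fix $n\ge N$ and $a$ satisfying (3). Give the cells $K$ of a grid independent uniform variables $\xi_K\in(0,1)$, and let

$$G=\{x:\xi_{K(x)}<a(x)\}.$$

Then $C\subset G\subset Z$ and $E_\xi\,\mu(G\setminus C)\le\eta$. By Markov's inequality, $G$ falls outside the ball with probability at most $\eta/\delta$. Hence

$$E_\xi\,\sigma_n(1_G,q)\le\epsilon^2+2M\eta/\delta\le2\epsilon^2 .$$

Draw $S_n\sim P$ independently of $\xi$, and condition on $S_n$. Unless two of its points in $Z$ share a cell, the events $\{x_i\in G\}$ are independent with probabilities $a(x_i)$, exactly like the erasures defining $P_a$. Consequently

$$|\sigma_n(a,q)-E_\xi\,\sigma_n(1_G,q)|\le2Mn^2\int_Z\mu(K(x))\,d\mu(x).$$

With $n$ fixed, the right side tends to 0 with the mesh. ∎

**Completion of the proof.** Take $C,q,\eta,N$ from Lemma 6. Set $a=1$ on $C$ and $a=0$ off $Z$. On $Z\setminus C$, choose $a\in[0,\eta]$ so that $(1-a)|f^*|$ is $|f^*|$ rounded down to an integer power of $1-\eta$, with $a=0$ where $f^*=0$. Then $a$ satisfies (3), the function $g=(1-a)f^*$ takes countably many values, and $|g-f^*|\le M\epsilon$ off $C$.

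Let $U$ be open and disjoint from $C$. Form $S_n^a$ from $S_n\sim P$ by erasing at rate $a$. Form $S_n^U$ from $S_n^a$ by restoring the labels in $U$. Its erasure rate $a1_{U^c}$ also satisfies (3). Put

$$h_n=f(S_n^U)-f(S_n^a).$$

We have three facts about $h_n$.

- By Lemma 6, $E\|h_n-A_qh_n\|\le4\epsilon^2$ for $n\ge N$.
- Off $U$, both samples have regression function $g$. So $E\|1_{U^c}h_n\|\to0$ by Lemma 5(iii).
- On $U$, Lemma 5(i) compares $f(S_n^U)$ with $f(S_n)$, and Lemma 5(iii) compares $f(S_n^a)$ with $g$. So $E\int_U|h_n-(f(S_n)-g)|\,d\mu\to0$.

Moreover, $|A_qh_n|\le2MA_q1_U+A_q|1_{U^c}h_n|$. The expected norm of the last term tends to 0, by (1) and the second fact. The first and third facts then give

$$\limsup_nE\int_{U\cap Z}|f(S_n)-g|\,d\mu\le4\epsilon^2+2M\int_{U\cap Z}A_q1_U\,d\mu. \tag{4}$$

Now select each cell of a grid independently with probability $\epsilon$. Let $U$ be the union of the interiors of the selected cells, with $C$ removed. Almost every point outside $C$ belongs to $U$ with probability $\epsilon$. Two points in different cells both belong to $U$ with probability at most $\epsilon^2$. Averaging (4) over the finitely many possible $U$, and using subadditivity of $\limsup$, we get

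$$\epsilon\limsup_nE\int_{Z\setminus C}|f(S_n)-g|\,d\mu\le(4+2M)\epsilon^2+2M\int_Z\frac{\mu(K(x)\cap B_{x,q})}{\mu(B_{x,q})}\,d\mu(x).$$

Only the last integral depends on the grid, and it tends to 0 with the mesh by bounded convergence. Thus the upper limit on the left is at most $(4+2M)\epsilon$.

Replacing $g$ by $f^*$ costs at most $M\epsilon$. The set $C$ contributes at most $2M\epsilon$ to the loss. The contribution of the countable set $X\setminus Z$ tends to 0 by Lemma 5(iii). Therefore

$$\limsup_nL_n(f)\le(4+5M)\epsilon .$$

Since $P$ and $\epsilon$ were arbitrary, $f$ is consistent. ∎

## B Proof of Proposition 4

Suppose $f$ is UAWL⁺ and WCM. Let $\mu$ be uniform on two points $z_0,z_1$ at distance $\rho>0$, and let $P$ label them $c_0=0$ and $c_1=M_1$. Taking $T=\{\rho/k\}$, $Q'\equiv\rho$ and $R'_n=\max(R_n,\rho/2)$ gives $D_n(\rho/2,\rho)\to0$ for every $\widetilde P$ with marginal $\mu$. With $\widetilde y\equiv c_j$, all labels of $S_n(z_j,\rho/2,\widetilde y)$ equal $c_j$. Since $H(0)=0$, WCM makes the estimates from this sample tend to $c_j$ in mean at both points. Hence $E|f(S_n,z_j)-c_j|\to0$ for $j=0,1$. With $\widetilde P=P$, on the other hand, relabeling changes nothing and $\bar f^\rho(S_n,z_0)=\bar f^\rho(S_n,z_1)$. Hence $E|f(S_n,z_0)-f(S_n,z_1)|\to0$, which contradicts $c_0\ne c_1$. ∎

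## References

[BV92] L. Bottou and V. N. Vapnik. Local learning algorithms. *Neural Computation*, 4(6):888–900, 1992.

[DGL96] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer-Verlag, New York, 1996.

[DW80] L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239, 1980.

[DWW51] A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22:1–21, 1951.

[Hab13] R. Hable. Universal consistency of localized versions of regularized kernel methods. *Journal of Machine Learning Research*, 14:153–186, 2013.

[Sak33] S. Saks. Addition to the note on some functionals. *Transactions of the American Mathematical Society*, 35:965–970, 1933.

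[Sto77] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

[ZR08] A. Zakai and Y. Ritov. How local should a learning method be? In *Proceedings of the 21st Annual Conference on Learning Theory (COLT)*, 2008.

[ZR09] A. Zakai and Y. Ritov. Consistency and localizability. *Journal of Machine Learning Research*, 10:827–856, 2009.
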